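\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GL}{\mathrm{GL}^{+}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Extended Dynkin Diagrams and Structural Controllability of\\
Drifted Bilinear Systems over Split Simply Laced Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a noncompact Lie group, a bilinear system with drift can be accessible without being controllable. We ask which zero patterns force this to happen. Consider a split simple Lie group of type $A$, $D$ or $E$, with finite center and rank at least two. Suppose the drift has independent coefficients on a prescribed set of root vectors, and the controls range over the split Cartan subalgebra. We prove that a structurally accessible pattern is structurally controllable if and only if its roots are not the nodes of the extended Dynkin diagram. One input then suffices. The exceptional patterns are uncontrollable for all values of their coefficients, as a consequence of positivity for affine canonical bases. We also treat ${\rm GL}^+(n)$, $n\ge3$, with dependent drift parameters. If all diagonal entries are controlled, a graph condition that can be checked in polynomial time is necessary and sufficient for structural controllability. If only three diagonal entries are controlled, structural controllability is undecidable.
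\end{abstract}

\section{Introduction}
The interconnections of a networked system are often known when their strengths are not. Structural controllability asks whether some choice of the strengths makes the system controllable. For linear systems, Lin answered this question in terms of a graph \cite{Lin}, and Liu and Morse treated dependent parameters \cite{LM}.

For bilinear systems, graph criteria have been derived from the Lie algebra rank condition \cite{TBG,CZL,DA,W1}. Wang, Li, Li, Petersen and Shi \cite{W2} introduced the model used here, with a rigid zero pattern for the drift and a free zero pattern for the controls. They obtained conditions for structural controllability on ${\rm SO}(n)$ and ${\rm SU}(n)$. On $\GL(n)$ they obtained conditions for accessibility, which is all that the rank condition provides when the group is noncompact and a drift is present. They named necessary and sufficient conditions, and computational complexity, as directions for further work.

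Controllability on a noncompact simple group is a question about semigroups. The classical sufficient conditions \cite{JK,GB,EGK} take the control in a Cartan subalgebra. They require the drift to have nonzero components on a pair of opposite roots, and a sparse drift may have no such pair. San Martin and Tonelli \cite{SM,ST} described proper semigroups through their action on flag manifolds. On ${\rm SL}(n,\R)$ this yields a criterion in terms of invariant cones in exterior powers \cite{CCSV}. Cyclic feedback systems are known to preserve such cones \cite{MS,SM2,WM}. These results do not say which zero patterns admit a controllable system.

In this paper we answer that question for the split groups of types $A$, $D$ and $E$ and rank at least two, when the patterns are given by root vectors and the controls contain the Cartan subalgebra. Up to the Weyl group, each of these groups has exactly one pattern of roots that is accessible but never controllable, namely its extended Dynkin diagram (Theorem \ref{main}). For ${\rm SL}(n,\R)$ this is the directed ring. The proof rests on a test for controllability in terms of cycles in two-colored graphs, which applies to every drift (Theorem \ref{sign}). We then return to the dependent drift parameters of \cite{W2} on $\GL(n)$. The problem is solvable in polynomial time when all diagonal entries are controlled (Theorem \ref{gl}), and undecidable when only three are (Theorem \ref{und}).

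Section \ref{sec:pre} collects notation for graphs and root systems, and Section \ref{sec:prob} states the problem. Section \ref{sec:res} contains the theorems and examples, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Graph and Root System Preliminaries}\label{sec:pre}
\subsection{Two-colored Graphs}
Our graphs have Blue and Red edges, and two parallel edges count as a cycle. A graph is {\it balanced} if every cycle has an even number of Red edges. {\it Switching} at a node exchanges the colors of the edges at that node. A graph is balanced if and only if switchings can make all its edges Blue. A {\it frustrated cycle} of a simple graph is a chordless cycle with an odd number of Red edges. Every unbalanced simple graph has one, since a shortest cycle with an odd number of Red edges has no chord.

\subsection{Root Systems}
Except in statements about $\GL(n)$, $\g$ is a split real simple Lie algebra of type $A_r$ $(r\ge2)$, $D_r$ $(r\ge4)$, $E_6$, $E_7$ or $E_8$, and $r$ is its rank. The first two families are $\mathfrak{sl}(r+1,\R)$ and $\mathfrak{so}(r,r)$. Let $\h$ be a split Cartan subalgebra, with root system $\Phi$, root lattice $Q$, weight lattice $P$ and Weyl group $W$. All roots satisfy $(\alpha,\alpha)=2$, and $s_\alpha$ is the reflection in $\alpha$. Choose root vectors $e_\alpha$ such that $h_\alpha=[e_\alpha,e_{-\alpha}]$ satisfies $\mu(h_\alpha)=(\mu,\alpha)$.

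We number simple roots $\alpha_i$ and fundamental weights $\omega_i$ as in \cite{Bou}, and write $\theta$ for the highest root. The irreducible real representation of highest weight $\omega$ is $V_\omega$. Its weight spaces for $\mu\in W\omega$ are lines.

A set $S\subseteq\Phi$ is {\it generating} if every element of $Q$ is a nonnegative integer combination of $S$. It is an {\it extended simple system} if $S=\{\alpha_1,\dots,\alpha_r,-\theta\}$ for some choice of simple roots. These $r+1$ roots are the nodes of the extended Dynkin diagram. In type $A$, roots are arcs of a digraph. Generating sets are then strongly connected digraphs, and extended simple systems are directed rings through all nodes.

\section{Problem Definition}\label{sec:prob}
\subsection{Bilinear Control Systems over Lie Groups}
Let $\G$ be a connected Lie group with Lie algebra $\g$ and finite center, or let $\G=\GL(n)$. Consider
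\begin{equation}\label{sys}
\dot X(t)=\Big(\B_0+\sum_{i=1}^m u_i(t)\B_i\Big)X(t),\qquad X(0)=I,
\end{equation}
with piecewise constant, unbounded real controls. The system is {\it accessible} if its attainable set has an interior point, and {\it controllable} if that set is $\G$. Piecewise continuous controls lead to the same notions.

\subsection{Zero Patterns and Structural Controllability}
We follow \cite{W2}. For a finite subset $\mathcal A$ of the Lie algebra, the free pattern $\Sigma_{\rm f}(\mathcal A)$ is its span. The rigid pattern $\Sigma_{\rm r}(\mathcal A)$ consists of the combinations in which every coefficient is nonzero.

\begin{definition}
A pair $(\mathcal A,\mathcal B)$ is structurally controllable (accessible) if \eqref{sys} is controllable (accessible) for some $m$, some $\B_0\in\Sigma_{\rm r}(\mathcal A)$ and some $\B_1,\dots,\B_m\in\Sigma_{\rm f}(\mathcal B)$.
\end{definition}

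\begin{definition}
Let $S_{\rm d},S_{\rm c}\subseteq\Phi$. The pair $(\mathcal A,\mathcal B)$ is a root pattern with Cartan control if $\mathcal A$ consists of the $e_\alpha$, $\alpha\in S_{\rm d}$, and possibly some elements of $\h$, while $\mathcal B$ consists of the $e_\alpha$, $\alpha\in S_{\rm c}$, and a basis of $\h$. We write $S=S_{\rm d}\cup S_{\rm c}$.
\end{definition}

\section{Main Results}\label{sec:res}
\subsection{Controllability on Weight Graphs}
Fix a drift $\B_0=H_0+\sum_{\alpha\in S_{\rm d}}a_\alpha e_\alpha$ with $H_0\in\h$ and all $a_\alpha\ne0$. Every element of $\g$ has this form. Let the controls span the same space as $\h$ and the $e_\alpha$, $\alpha\in S_{\rm c}$. Put
\[
\X=\{\sgn(a_\alpha)e_\alpha:\alpha\in S_{\rm d}\}\cup\{\pm e_\alpha:\alpha\in S_{\rm c}\}.
\]

\begin{definition}
The weight graph of a fundamental weight $\omega$ has node set $W\omega$. Choose a nonzero weight vector $v_\mu\in V_\omega$ for each node $\mu$. If $x\in\X$ has root $\alpha$ and $k=-(\mu,\alpha)>0$, then $x^kv_\mu=c\,v_{s_\alpha\mu}$ with $c\neq0$. Join $\mu$ to $s_\alpha\mu$ by a Blue edge if $c>0$ and by a Red edge if $c<0$.
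\end{definition}
Other choices of the $v_\mu$ change this graph only by switching.

\begin{theorem}\label{sign}
For the system just described, the following hold.

$(i)$ It is accessible if and only if $S$ is generating. Whether it is controllable depends only on $\X$.

$(ii)$ It is controllable if $S$ is generating and each of the $r$ weight graphs has a cycle with an odd number of Red edges.

$(iii)$ If $S$ is generating and $S_{\rm c}=\emptyset$, then at most $r2^r$ of the $2^{|S|}$ sign vectors $(\sgn a_\alpha)$ give an uncontrollable system.
\end{theorem}

\subsection{Structural Controllability over Split Simply Laced Groups}
\begin{theorem}\label{main}
Let $\G$ be split simple of type $A$, $D$ or $E$, with finite center and rank at least two. A root pattern with Cartan control is structurally controllable on $\G$ if and only if both of the following conditions hold:

$(i)$ $S$ is generating;

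$(ii)$ $S_{\rm c}\neq\emptyset$, or $S$ is not an extended simple system.

\noindent If these conditions hold and $S_{\rm c}=\emptyset$, one can take $m=1$, with $\B_1$ any element of $\h$ on which the roots in $S$ take distinct values.
\end{theorem}

\noindent{\bf Example 1.} The roots of $\mathfrak{so}(4,4)$ are $\pm f_i\pm f_j$, with $f_1,\dots,f_4$ orthonormal. Let $S_{\rm c}=\emptyset$ and consider
\[
\{f_1-f_2,\ f_2-f_3,\ f_3-f_4,\ f_3+f_4,\ -f_1-f_2\},\qquad
\{f_1-f_2,\ f_2-f_3,\ f_1+f_3,\ -f_1+f_4,\ -f_1-f_4\}.
\]
Both sets are generating, and neither contains two opposite roots. The first is an extended simple system, so it gives no controllable system. The second is not, because $(f_1-f_2,f_1+f_3)=1$. It is structurally controllable with one input. \hfill$\square$

\subsection{Structural Controllability over $\GL(n)$}
Now let $\mathcal A=\{A_1,\dots,A_d\}$ consist of arbitrary real matrices, and let $\mathcal B$ be a set of matrix units $E_{ij}$, as in \cite{W2}. The {\it drift graph} has the arcs $(i,j)$ with $[A_s]_{ij}\ne0$ for some $s$. The {\it controlled graph} has the arcs $(i,j)$ with $E_{ij}\in\mathcal B$. Let $S_{\rm d}$ be the set of drift arcs other than self-loops.

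\begin{definition}\label{mono}
A sign vector $\epsilon\in\{\pm1\}^{S_{\rm d}}$ is monotone if one of the following holds:

$(a)$ there are $\eta_0,\dots,\eta_n\in\{\pm1\}$ with $\epsilon_{ij}=\eta_0\eta_i\eta_j$ on $S_{\rm d}$;

$(b)$ the simple undirected graph underlying $S_{\rm d}$ is a path or a ring, and $\epsilon_{ij}=\epsilon_{ji}$ whenever both arcs are present.

\noindent Two arcs of $S_{\rm d}$ lie in the same bundle if their vectors $([A_s]_{ij})_{s=1}^d$ are proportional. The flip of a bundle is the sign vector equal to $-1$ exactly on that bundle.
\end{definition}

\begin{theorem}\label{gl}
Let $n\ge3$, and suppose the controlled graph has a self-loop at every node. Let $\epsilon^0$ be the sign vector of any one drift whose entries on $S_{\rm d}$ are all nonzero. Then $(\mathcal A,\mathcal B)$ is structurally controllable on $\GL(n)$ if and only if the union of the two graphs is strongly connected and one of the following holds:

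$(i)$ the controlled graph has an arc that is not a self-loop;

$(ii)$ $\epsilon^0$, or the flip of some bundle, is not monotone.

\noindent For rational $A_s$ this can be checked in polynomial time.
\end{theorem}

Without the hypothesis on self-loops, no computable criterion exists.

\begin{theorem}\label{und}
Let $\mathcal B=\{E_{11},E_{22},E_{33}\}$. No algorithm decides, given $n$ and a finite set $\mathcal A$ of rational $n\times n$ matrices, whether $(\mathcal A,\mathcal B)$ is structurally controllable on $\GL(n)$.
\end{theorem}

\noindent{\bf Example 2.} The hypothesis also matters for independent parameters. On $\GL(5)$ take $\mathcal A=\{E_{21},E_{32},E_{43},E_{54},E_{15},E_{23}\}$ and $\mathcal B=\{E_{11}\}$. The entry $x=X_{11}$ satisfies
\[
\dot x=ux+\int_0^tg(t-s)x(s)\,ds,
\]
where $g$ has Laplace transform $\kappa/(s^2(s^2-\beta))$ with $\kappa,\beta\ne0$. So $g$ is odd and has constant sign on $t>0$. Replacing $\B_0$ by $-\B_0$ preserves controllability and replaces $g(t)$ by $g(-t)$. We may thus assume $g\ge0$ on $t>0$, and then $x$ stays positive. The pattern is never controllable. With all five self-loops controlled, it is structurally controllable by Theorem \ref{gl}. \hfill$\square$

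\section{Conclusions}\label{sec:con}
For root patterns with Cartan control on split simple groups of types $A$, $D$ and $E$ and rank at least two, the extended Dynkin diagram is the only difference between structural accessibility and structural controllability. On $\GL(n)$ with dependent drift parameters, the problem is easy when the whole diagonal is controlled and undecidable in general. We have not treated groups with two root lengths, or classified patterns with independent parameters when only part of $\h$ is controlled. The converse of Theorem \ref{sign}(ii) holds in type $A$ (Appendix C), and we do not know whether it holds in all types.

\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{sign}}
For a subset $\mathcal Y$ of the Lie algebra, let $\Gamma(\mathcal Y)$ be the semigroup generated by the $\exp(ty)$ with $t\ge0$ and $y\in\mathcal Y$. The attainable set $\Gamma$ of \eqref{sys} has this form. We use three standard facts, valid on any connected Lie group \cite{Jur,Sus}.
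\begin{itemize}
\item[(F1)] $\Gamma(\mathcal Y)$ has an interior point if and only if $\mathcal Y$ generates the Lie algebra. If it is also dense, it equals $\G$.
\item[(F2)] If $\Gamma(\mathcal Y)=\G$, the same holds for a finite subset of $\mathcal Y$ and all small perturbations of that subset.
\item[(F3)] The set $L=\{y:\exp(ty)\in\overline\Gamma\text{ for all }t\ge0\}$ is a closed convex cone. It contains $\B_0$ and $\pm\B_i$ for $i\geq1$, and is invariant under $\Ad(\exp y)$ whenever $\pm y\in L$.
\end{itemize}
Controllability is unchanged by finite coverings. Indeed, if $\Gamma$ maps onto a quotient by a finite central subgroup, its interior contains an element of that subgroup, and hence contains $I$. We may therefore assume that $\G$ is the identity component of the real points of the simply connected algebraic group, so that it acts on every $V_\omega$.

Call a closed convex cone {\it proper} if it has an interior point and contains no line. Suppose $\mathcal Y$ generates $\g$. Then every $\Gamma(\mathcal Y)$-invariant closed convex cone $K\ne\{0\},V_\omega$ is proper, because $K\cap(-K)$ and $K-K$ are invariant subspaces.

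We need the following theorem \cite{SM,ST}; see also \cite[Section 2]{DS}. A semigroup in $\G$ with nonempty interior has a unique minimal closed invariant set $C$ in each flag manifold. If the semigroup is not $\G$, then in some flag manifold of positive dimension $C$ lies in an open Bruhat cell. Part (i) of the next lemma is the argument of \cite{CCSV}, given there for ${\rm SL}(n,\R)$.

\begin{lemma}\label{cone}
Suppose $\mathcal Y$ generates $\g$ and $\Gamma(\mathcal Y)\ne\G$.

$(i)$ $\Gamma(\mathcal Y)$ preserves a proper cone in $V_\omega$ for some fundamental weight $\omega$.

$(ii)$ If $\mathcal Y$ consists of root vectors, then $\Gamma(\mathcal Y\cup\h)\ne\G$.
\end{lemma}
\begin{proof}
After projecting, we may assume that the flag manifold is that of a maximal parabolic subgroup. It is then the orbit of the highest weight line in some fundamental $V_\omega$, and the open cell is the set where a linear form $\xi$ does not vanish. Take $[v]\in C$ with $\xi(v)>0$. Since $\Gamma(\mathcal Y)$ is connected and contains $I$, the form $\xi$ is positive on $\Gamma(\mathcal Y)v$. The closed convex cone generated by this orbit proves (i). In (ii), $\exp\h$ normalizes $\Gamma(\mathcal Y)$, so it preserves $C$ by uniqueness. The group $\G$ does not preserve $C$.
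\end{proof}

\begin{lemma}\label{bal}
If $\Gamma(\X\cup\h)$ preserves a proper cone $K\subset V_\omega$, then the weight graph of $\omega$ is balanced.
\end{lemma}
\begin{proof}
A node $\mu$ is the only weight of $V_\omega$ that maximizes $(\cdot,\mu)$. The projection onto its weight line is therefore a limit of positive multiples of elements of $\exp\h$. It maps $K$ onto a half-line contained in $K$. Choose $v_\mu$ on this half-line. If $x\in\X$ has root $\alpha$ and $k=-(\mu,\alpha)>0$, then
\[
x^kv_\mu/k!=\lim_{t\to\infty}t^{-k}\exp(tx)v_\mu\in K.
\]
So all edges are Blue.
\end{proof}

Let $S$ be generating and $S_{\rm c}=\emptyset$. Two sign vectors on $S$ are in the same {\it class} if their ratio extends to a homomorphism $\chi:Q\to\{\pm1\}$. There are $2^{|S|-r}$ classes, each of size $2^r$. The automorphism $e_\alpha\mapsto\chi(\alpha)e_\alpha$ shows that controllability depends only on the class.

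\begin{lemma}\label{uniq}
For each fundamental weight $\omega$, the sign vectors that make its weight graph balanced lie in a single class.
\end{lemma}
\begin{proof}
Let $\delta$ be the ratio of two such vectors. Comparing choices of the $v_\mu$ that make all edges Blue, we get $f:W\omega\to\{\pm1\}$ such that
\begin{equation}\label{valid}
f(s_\alpha\mu)=\delta_\alpha^{(\mu,\alpha)}f(\mu)\qquad\text{for all }\mu\in W\omega
\end{equation}
and all $\alpha\in S$. For any root $\alpha$, at most one sign $\delta_\alpha$ satisfies \eqref{valid}, because some $\mu\in W\omega$ has $(\mu,\alpha)=1$. Suppose \eqref{valid} holds for roots $\alpha$ and $\gamma$. Applying it three times to $s_\alpha s_\gamma s_\alpha\mu$ shows that it holds for $s_\alpha\gamma$, with the sign $\delta_\gamma\delta_\alpha^{(\gamma,\alpha)}$.

The root subsystem generated by $S$ has root lattice $Q$. It equals $\Phi$, because the roots of a simply laced system are the lattice vectors of squared length $2$. Hence $\delta$ extends to $\Phi$, with $\delta_{-\alpha}=\delta_\alpha$ and with $\delta_{\alpha+\gamma}=\delta_\alpha\delta_\gamma$ whenever $\alpha+\gamma$ is a root. By induction on height, it extends to a homomorphism on $Q$.
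\end{proof}

We now prove Theorem \ref{sign}. Since $(\beta,\alpha)\le1$ for all roots $\beta\ne\alpha$,
\[
e^{-2s}\Ad(\exp sh_\alpha)\B_0\longrightarrow a_\alpha e_\alpha\qquad(s\to\infty).
\]
By (F3), $\Gamma$ and $\Gamma(\X\cup\h)$ have the same closure. The two families also generate the same Lie algebra. By (F1), controllability depends only on $\X$.

If $\X\cup\h$ generates $\g$, every root is a sum of elements of $S$, so $S$ is generating. Conversely, let a root $\gamma$ be such a sum. Some summand $\alpha$ has $(\gamma,\alpha)>0$, so $\gamma=\alpha$ or $\gamma-\alpha$ is a root. By induction on the number of summands, $e_\gamma$ lies in the Lie algebra generated by $\X$. Thus $\X$ alone generates $\g$ when $S$ is generating. This proves (i). Part (ii) follows from Lemmas \ref{cone} and \ref{bal}. Part (iii) follows from (ii) and Lemma \ref{uniq}.

\subsection*{B. Proof of Theorem \ref{main}}
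We first express balance in terms of lifts of reflections. Write $t_+=\max(t,0)$, and $v\sim v'$ if $v$ is a positive multiple of $v'$. For $x=\epsilon e_\alpha\in\X$ put
\[
n_\alpha=\exp(\epsilon e_\alpha)\exp(-\epsilon e_{-\alpha})\exp(\epsilon e_\alpha).
\]
By the representation theory of ${\rm SL}(2)$, we have $n_\alpha v_\mu=x^kv_\mu/k!$ when $k=-(\mu,\alpha)\ge0$, and $n_\alpha^2v_\mu=(-1)^{(\mu,\alpha)}v_\mu$. If all edges of the weight graph are Blue, it follows that
\begin{equation}\label{tits}
n_\alpha v_\mu\sim(-1)^{(\mu,\alpha)_+}\,v_{s_\alpha\mu}\qquad\text{for all }\mu\in W\omega.
\end{equation}
Formula \eqref{tits} remains true when $(\alpha,n_\alpha)$ is replaced by $(-\alpha,n_\alpha^{-1})$.

\subsubsection*{B.1 Proof of Necessity}
Condition (i) is necessary by Theorem \ref{sign}. Let $S_{\rm c}=\emptyset$ and $S=\{\alpha_1,\dots,\alpha_r,-\theta\}$. The two classes of signs are represented by
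\[
\X_\sigma=\{e_{\alpha_1},\dots,e_{\alpha_r},\sigma e_{-\theta}\},\qquad\sigma=\pm1.
\]
We must show that neither is controllable. The use of canonical bases to produce positive semigroups is due to Lusztig \cite{Lus2}; see \cite{LP} for loop groups of type $A$.

\begin{lemma}\label{pos}
For each fundamental weight $\omega$ there is a sign $\sigma(\omega)$ with the following property. For all $x_1,\dots,x_k\in\X_{\sigma(\omega)}$, the component of $x_1\cdots x_kv_\omega$ of weight $\omega$ is a nonnegative multiple of $v_\omega$.
\end{lemma}
\begin{proof}
Let $U_q$ be the untwisted quantum affine algebra of $\g$, whose Cartan matrix is symmetric. Let $U_q^+$ be the subalgebra generated by $E_0,\dots,E_r$, and let $\varpi$ be the level zero fundamental weight corresponding to $\omega$. We use three published results.
\begin{itemize}
\item[(a)] Every monomial in $E_0,\dots,E_r$ is a combination of canonical basis elements of $U_q^+$ with coefficients in $\Z_{\ge0}[q,q^{-1}]$ \cite[Theorem 14.4.13]{Lus}.
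\item[(b)] The extremal weight module $V(\varpi)$ has a global basis containing its generator. Every canonical basis element of $U_q^+$ maps the generator to a global basis vector or to zero \cite[Section 8]{K94}, \cite[Section 2.6]{K05}.
\item[(c)] Over the quantum affine algebra without degree operator, $V(\varpi)$ has a finite-dimensional quotient whose global basis is the image of the global basis of $V(\varpi)$. Its weights lie in the convex hull of $W\omega$, and $\omega$ has multiplicity one \cite[Section 5]{K02}.
\end{itemize}
Specialize this quotient at $q=1$, using its global basis. We obtain a finite-dimensional real module $M$ over $\g\otimes\R[z,z^{-1}]$, in which $E_0=ze_{-\theta}$ and $E_i=e_{\alpha_i}$ for $i\ge1$. By (a)--(c), every monomial in the $E_i$ of $\h$-weight zero acts on the line $M_\omega$ by a nonnegative scalar.

It acts by the same scalar on the $\omega$-weight line of the composition factor of $M\otimes\mathbb C$ that has highest weight $\omega$. A finite-dimensional irreducible module of the loop algebra is a tensor product of evaluation modules \cite{CP,Rao}. Since $\omega$ is fundamental, our factor is $V_\omega\otimes\mathbb C$ with $z$ evaluated at a single $z_0\ne0$. For $H\in\h$, the element $zH$ acts on the real line $M_\omega$ by $z_0\omega(H)$, so $z_0$ is real. Take $\sigma(\omega)=\sgn z_0$.
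\end{proof}

Expanding exponentials, we see that the $v_\omega$-coordinate of $gv_\omega$ is nonnegative for every $g\in\Gamma(\X_{\sigma(\omega)}\cup\h)$. For $\omega=\omega_i$, the element $n_{\alpha_i}^2$ maps $v_\omega$ to $-v_\omega$. Hence $\X_{\sigma(\omega)}$ is uncontrollable. The orbit of $v_\omega$ generates a proper invariant cone, so by Lemma \ref{bal} the weight graph of $\omega$ is balanced for $\X_{\sigma(\omega)}$. The next lemma completes the proof.

\begin{lemma}
Both signs occur among $\sigma(\omega_1),\dots,\sigma(\omega_r)$.
\end{lemma}
\begin{proof}
Otherwise \eqref{tits} holds for one set $\X_\sigma$ and all fundamental weights. Let $n$ be the product of the $n_{\alpha_i}$ along a reduced word for $s_\theta$. Let $N$ be the set of positive roots that $s_\theta$ makes negative. It contains $\theta$, and also a simple root, which differs from $\theta$ because $r\ge2$. Repeated use of \eqref{tits} gives
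\[
nv_\mu\sim(-1)^{(\mu,\theta)_++F(\mu)}v_{s_\theta\mu},\qquad
F(\mu):=\sum_{\gamma\in N\setminus\{\theta\}}(\mu,\gamma)_+ .
\]
The element $n_{-\theta}^{-1}n$ centralizes $\h$, so it acts on weight vectors through a homomorphism $\chi:P\to\R^\times$. Comparison with \eqref{tits} for $-\theta$ gives
\[
(-1)^{F(\mu)}=(-1)^{(\mu,\theta)}\sgn\chi(\mu)\qquad\text{for }\mu\in W\omega_1\cup\dots\cup W\omega_r.
\]
These weights generate the monoid of weights in each closed Weyl chamber, and $F$ is additive on each such chamber. So the identity holds on $P$, and $F$ is additive modulo $2$.

Fix $\gamma\in N\setminus\{\theta\}$ and $\nu\in P$ with $(\nu,\gamma)=1$. Choose $\mu\in P$ on the wall $\gamma^\perp$ and far from all other walls. Then $F(\mu+\nu)+F(\mu-\nu)=2F(\mu)+1$, which contradicts additivity modulo $2$.
\end{proof}

\subsubsection*{B.2 Frustrated Cycles}
Suppose $S$ is generating. Let $\alpha$ be a root. Every weight graph has a node $\mu$ with $(\mu,\alpha)=-1$. If $\X$ contains $e_\alpha$ together with $-e_\alpha$ or $-e_{-\alpha}$, then $\mu$ and $\mu+\alpha$ are joined by edges of both colors, and Theorem \ref{sign} gives controllability. This settles sufficiency when $S_{\rm c}\ne\emptyset$ or when $S$ contains two opposite roots. We exclude these two cases in B.2 and B.3.

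The {\it diagram} of $S$ has node set $S$. Two roots are joined by a Blue edge if their inner product is $-1$, and by a Red edge if it is $1$. Negating a root switches the diagram at that node. The diagram is connected because $S$ generates the irreducible system $\Phi$. Writing $-\sum_{\alpha\in S}\alpha$ as a nonnegative combination of $S$, we obtain
\begin{equation}\label{rel}
\sum_{\alpha\in S}c_\alpha\alpha=0
\end{equation}
with coprime positive integers $c_\alpha$. Thus $|S|\ge r+1$. If $|S|=r+1$, every proper subset of $S$ is linearly independent.

\begin{lemma}\label{dynkin}
If the diagram of $S$ is balanced, then $S$ is an extended simple system.
\end{lemma}
\begin{proof}
Negate some roots so that all edges are Blue. The Gram matrix is then an indecomposable generalized Cartan matrix that is positive semidefinite and singular. So it is of affine type, and its kernel is spanned by a positive integer vector with some entry equal to $1$ \cite[Chapter 4]{Kac}. By \eqref{rel}, either all roots or none were negated. Remove a node with $c_\alpha=1$. The other roots form a simple system of a subsystem with root lattice $Q$, hence of $\Phi$. The removed root is antidominant, so it is $-\theta$.
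\end{proof}

After negating some of them, the roots of a frustrated cycle of length $\ell\ge3$ can be written as
\[
\gamma_j=\varepsilon_j-\varepsilon_{j+1}\quad(1\le j<\ell),\qquad\gamma_0=\varepsilon_1+\varepsilon_\ell,
\]
with $\varepsilon_1,\dots,\varepsilon_\ell$ orthonormal. They generate a subsystem of type $D_\ell$, where $D_3=A_3$. For a weight $\mu$, let $y(\mu)=(y_1,\dots,y_\ell)$ list the numbers $|(\mu,\varepsilon_j)|$ in increasing order. We say that $\omega$ {\it passes} the cycle if
\begin{equation}\label{test}
y_3-y_2,\quad y_5-y_4,\quad y_7-y_6,\ \dots\quad\text{are even for every }\mu\in W\omega.
\end{equation}
Otherwise $\omega$ {\it fails}. The next proof lifts to $V_\omega$ the relation attached to such cycles in \cite{CST}. It uses only the roots on the cycle.

\begin{lemma}\label{pass}
If the weight graph of $\omega$ is balanced, then $\omega$ passes every frustrated cycle.
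\end{lemma}
\begin{proof}
Let $n_j$ be the element that satisfies \eqref{tits} for $\gamma_j$. Put $p=n_{\ell-2}\cdots n_1$ and $n'=p^{-1}n_{\ell-1}p$. Then $n'$ and $n_0$ lie in the ${\rm SL}(2)$ subgroups of the roots $\varepsilon_1-\varepsilon_\ell$ and $\varepsilon_1+\varepsilon_\ell$. Neither the sum nor the difference of these roots is a root, so $n'$ and $n_0$ commute.

Write $\mu_j=(\mu,\varepsilon_j)$, $a=\mu_1$ and $b=\mu_\ell$. By \eqref{tits}, $n_0$ replaces $(a,b)$ by $(-b,-a)$, with sign exponent $(a+b)_+$. The element $n'$ exchanges $a$ and $b$, with sign exponent
\[
(a-b)_++\sum_{1<j<\ell}\big[(a-\mu_j)_++(b-\mu_j)_+\big].
\]
Compare $n'n_0v_\mu$ with $n_0n'v_\mu$, and use $(a-c)_++(-a-c)_+=\max(|a|,|c|)-c$. Each of these quantities is an integer, and we find that
\[
\sum_{1<j<\ell}\big[\max(|a|,|\mu_j|)-\max(|b|,|\mu_j|)\big]\quad\text{is even}.
\]
Since $W$ contains the permutations of the $\varepsilon_j$, we can arrange $|a|=y_{2i+1}$ and $|b|=y_{2i}$. The sum is then $(2i-1)(y_{2i+1}-y_{2i})$.
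\end{proof}

\subsubsection*{B.3 Proof of Sufficiency}
Assume $S$ is not an extended simple system. By Lemma \ref{dynkin}, its diagram has a frustrated cycle. Call a fundamental weight a {\it survivor} if it passes all frustrated cycles. By Theorem \ref{sign} and Lemmas \ref{uniq} and \ref{pass}, the number of uncontrollable classes is at most the number of survivors. There are $2^{|S|-r}$ classes. So a controllable class exists if there is at most one survivor, or if there are at most three and $|S|\ge r+2$.

\medskip\noindent{\it Type $A_r$.} View $S$ as a strongly connected digraph with no opposite arcs. It is not a ring, so $|S|\ge r+2$ and some node has three neighbors. Up to sign and numbering, $S$ contains
\begin{equation}\label{claw}
f_1-f_2,\qquad f_1-f_3,\qquad f_1-f_4,
\end{equation}
where the $f_i$ are the standard coordinates. These roots form a frustrated triangle. A weight with first coordinates $(c+1,c+1,c,c)$ has a projection of length $1$ on their span, so $y=(0,0,1)$. Hence only $\omega_1$ and $\omega_r$ can survive.

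\medskip\noindent{\it Type $D_r$.} View each root $\pm f_i\pm f_j$ in $S$ as an edge $\{i,j\}$ of a multigraph on $\{1,\dots,r\}$. This multigraph is connected, and its edges have multiplicity at most two. By \eqref{rel}, all degrees are at least two. We may change the signs of the $f_i$, which at most exchanges the two half-spin orbits. For $2\le k\le r-2$, the orbit $W\omega_k$ contains a weight $\mu$ beginning with $(1,1,0,0)$.

Suppose first that no node has three distinct neighbors. The underlying simple graph is then a path or a ring. It is not a path in which only the two end edges are doubled, since the diagram of $S$ would be a tree. As $|S|\ge r+1$, some doubled edge is therefore the middle of a path on four nodes. Up to signs we obtain the frustrated square $f_1-f_2$, $f_2-f_3$, $f_3-f_4$, $f_2+f_3$. The weight $\mu$ projects to a root of this $D_4$, so $y=(0,0,1,1)$. Only $\omega_1,\omega_{r-1},\omega_r$ can survive. Moreover $|S|\ge r+2$. For a path, this holds because both end edges and an inner edge are doubled. For a ring, a doubled edge gives $r$ linearly dependent roots, which is impossible when $|S|=r+1$.

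Now suppose some node has three distinct neighbors, so that up to signs $S$ contains \eqref{claw}. The weight $\mu$ again excludes $\omega_k$ for $2\le k\le r-2$. A weight beginning with $\frac12(1,1,-1,-1)$ also has $y=(0,0,1)$. If $r\ge5$, both half-spin orbits contain such a weight, and only $\omega_1$ can survive.

It remains to treat $r=4$ and $|S|=5$. Proper subsets of $S$ are independent, so the two roots outside \eqref{claw} have the form $\pm(f_i+f_j)$. One of them involves $f_1$, because $f_2+f_3$, $f_2+f_4$, $f_1-f_3$, $f_1-f_4$ are dependent. Say it is $\pm(f_1+f_4)$. Using it in place of $f_1-f_4$ excludes the second half-spin orbit, so again only $\omega_1$ can survive.

\medskip\noindent{\it Preparation for type $E$.} The Dynkin diagram is the chain $1,3,4,5,\dots,r$ with node $2$ attached to node $4$. Subsystems of type $D_\ell$ occur in $E_6,E_7,E_8$ only for $\ell\le5,6,8$ respectively. For each $\ell\ge3$ they form one $W$-orbit \cite[Table 11]{Dyn}.

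Write a simple system of $D_\ell$ as $(\beta',\beta'';\beta_1,\dots,\beta_{\ell-2})$, where $\beta_1,\dots,\beta_{\ell-2}$ is a chain and $\beta',\beta''$ are attached to $\beta_1$. For $\mu$ dominant with respect to this system, the numbers in \eqref{test} are $(\mu,\beta_1),(\mu,\beta_3),\dots$. Hence failure depends only on $\omega$ and $\ell$, and we have three rules.
\begin{itemize}
\item If all roots of the system are positive, and $\alpha_i$ has an odd coefficient in some $\beta_j$ with $j$ odd, then $\omega_i$ fails for $\ell$.
\item The weight $\theta$ fails for every even $\ell$, since a root of $D_\ell$ has $y=(0,\dots,0,1,1)$.
\item Failure for $\ell\ge5$ implies failure for $\ell-2$: delete the two smallest or the two largest coordinates. Failure for even $\ell$ implies failure for $\ell-1$: delete the largest coordinate.
\end{itemize}
Below, a string of digits denotes the sum of the corresponding simple roots.

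\medskip\noindent{\it Type $E_6$.} The systems $(2,1;34,5,6)$ and $(2,6;45,3,1)$ show that all fundamental weights except possibly $\omega_2$ fail for $\ell=5$, and hence for $\ell=3$. So we may assume that all frustrated cycles have length $4$. Dropping the last root of each system shows that $\omega_3,\omega_4,\omega_5$ fail for $\ell=4$. So does $\omega_2=\theta$. Only $\omega_1$ and $\omega_6$ can survive, and we may assume $|S|=7$.

The roots on a balanced chordless cycle are linearly dependent. Such a cycle would be all of $S$, whose diagram is unbalanced. Thus every chordless cycle is frustrated and has length $4$, and the diagram is bipartite, with parts $S_1$ and $S_2$. Each part consists of orthogonal roots. By \eqref{rel},
\[
\sum_{\alpha\in S_1}c_\alpha^2=\sum_{\alpha\in S_2}c_\alpha^2,
\]
so $\sum_S c_\alpha$ is even. Since $Q=\Z^S/\Z c$, the sign vectors $\epsilon$ and $-\epsilon$ are in the same class. The representations $V_{\omega_1}$ and $V_{\omega_6}$ are dual, so the weight graph of $\omega_6$ for $\epsilon$ is isomorphic to that of $\omega_1$ for $-\epsilon$. The two survivors together therefore account for at most one of the two classes.

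\medskip\noindent{\it Type $E_7$.} The system $(2,1;34,5,6,7)$ shows that $\omega_3,\omega_4,\omega_6$ fail for $\ell=6$. So does $\omega_1=\theta$. These four weights thus fail for every $\ell$, and there are at most three survivors. The systems $(2,1;345,6,7)$ and $(134567,3456;2,4,5)$, and their truncations, show that $\omega_5$ and $\omega_2$ fail for $\ell=3,4,5$.

The only remaining case is that $|S|=8$ and all frustrated cycles are hexagons. We show that it does not occur. As in type $E_6$, every chordless cycle is frustrated, so there is no cycle of length less than $6$. Take a hexagon, and let $p,q$ be the other two nodes. Each has at most one neighbor on the hexagon. No proper induced subgraph is an extended Dynkin tree, since its roots would be dependent.
\begin{itemize}
\item If only $p$ has a neighbor on the hexagon, then $q$ is attached to $p$, and the diagram properly contains $\widetilde E_6$.
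\item If $p$ and $q$ have neighbors at distance $k\le2$ on the hexagon, they are not adjacent, and the diagram properly contains $\widetilde D_{4+k}$.
\item If $k=3$ and $p,q$ are not adjacent, deleting a hexagon node of degree two leaves $D_7$. This does not occur in $E_7$.
\item If $k=3$ and $p,q$ are adjacent, there are three chordless hexagons, and each edge lies on exactly two. They cannot all be frustrated.
\end{itemize}

\noindent{\it Type $E_8$.} Use the coordinates of \cite[Plate VII]{Bou}, in which the roots $\pm f_i\pm f_j$ form a $D_8$. Consider the roots $\rho=\frac12(1,1,1,1,1,1,1,1)$ and $\rho'=\frac12(1,1,1,-1,-1,1,1,1)$. The following table gives $\mu\in W\omega_i$ violating \eqref{test} for $\ell=8$. Its first row uses the fact that the lattice vectors of squared length $4$ form one orbit.
\[
\begin{array}{c|c|c|c}
i&\omega_i&\mu&y(\mu)\\\hline
1&(0,0,0,0,0,0,0,2)&f_5+f_6+f_7+f_8&(0,0,0,0,1,1,1,1)\\
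3&\frac12(-1,1,1,1,1,1,1,7)&s_\rho\omega_3&(1,1,1,1,1,1,2,2)\\
4&(0,0,1,1,1,1,1,5)&\omega_4&(0,0,1,1,1,1,1,5)\\
5&(0,0,0,1,1,1,1,4)&s_{\rho'}\omega_5&(0,0,1,1,1,2,2,3)\\
6&(0,0,0,0,1,1,1,3)&\omega_6&(0,0,0,0,1,1,1,3)\\
7&(0,0,0,0,0,1,1,2)&s_\rho\omega_7&(0,0,1,1,1,1,1,1)\\
8&(0,0,0,0,0,0,1,1)&\omega_8&(0,0,0,0,0,0,1,1)
\end{array}
\]
These seven weights therefore fail for every $\ell$, and only $\omega_2$ can survive. This proves sufficiency.

\subsubsection*{B.4 One Input}
Let $S_{\rm c}=\emptyset$, and choose $\X=\{x_\alpha:\alpha\in S\}$ with $\Gamma(\X\cup\h)=\G$. Since $\X$ generates $\g$, Lemma \ref{cone}(ii) gives $\Gamma(\X)=\G$. Let the numbers $b_\alpha=\alpha(\B_1)$, $\alpha\in S$, be distinct, and put $\B_0=\sum_\alpha e^{-\tau b_\alpha^2}x_\alpha$. For each $\beta\in S$, the element
\[
e^{-\tau b_\beta^2}\Ad\big(\exp(2\tau b_\beta\B_1)\big)\B_0=\sum_{\alpha\in S}e^{-\tau(b_\alpha-b_\beta)^2}x_\alpha
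\]
lies in the cone $L$ of (F3) and in the Lie algebra generated by $\B_0$ and $\B_1$. It tends to $x_\beta$ as $\tau\to\infty$. By (F2) and (F1), the single-input system is controllable for large $\tau$. By (F2), any elements of $\h$ in $\mathcal A$ can be added to $\B_0$ with small nonzero coefficients.

\subsection*{C. Proof of Theorem \ref{gl}}
We may take all elements of $\mathcal B$ as controls. Their span contains $I$, so controllability on $\GL(n)$ is equivalent to controllability of the traceless part on ${\rm SL}(n,\R)$. By Theorem \ref{sign}, strong connectivity is necessary. Under (i) it is sufficient, by the first paragraph of B.2. Assume now that the controlled graph has only self-loops and that $S_{\rm d}$ is strongly connected. The sign patterns in the next lemma are familiar from cooperative, competitive and cyclic feedback systems \cite{MS,SM2,WM}.

\begin{lemma}
A drift with sign vector $\epsilon\in\{\pm1\}^{S_{\rm d}}$ is uncontrollable if and only if $\epsilon$ is monotone.
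\end{lemma}
\begin{proof}
The $v_\mu$ form a basis of $V_{\omega_k}=\bigwedge^k\R^n$, so a balanced weight graph gives an invariant orthant. Thus the system is uncontrollable exactly when some weight graph is balanced. For $k=1$ and $k=n-1$, balance is Definition \ref{mono}(a) with $\eta_0=1$ and $\eta_0=-1$ respectively. If some node has three neighbors, Lemma \ref{pass} and \eqref{claw} exclude all other $k$.

Otherwise the underlying graph is a path or a ring. If $\epsilon_{ij}=-\epsilon_{ji}$ for some pair, the system is controllable by B.2. If not, number the nodes along the graph and change the signs of the coordinates. All entries on $S_{\rm d}$ become positive, except possibly the corner entries $(1,n)$ and $(n,1)$, which have a common sign. The standard orthant of $\bigwedge^2\R^n$ is invariant if this sign is negative, and that of $\R^n$ is invariant otherwise.
\end{proof}

By (F2), it suffices to consider drifts $\sum l_sA_s$ whose entries on $S_{\rm d}$ are nonzero. Each bundle defines a hyperplane in the space of parameters $l$. The sign vector is constant on each region of this arrangement, and each region contains points with all $l_s\ne0$. Crossing one wall multiplies the sign vector by the flip of its bundle. Any two regions are joined by such crossings, and every hyperplane carries a wall.

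The monotone sign vectors form a group. Hence all regions are monotone if and only if $\epsilon^0$ and all flips are monotone. This proves the criterion. Monotonicity is checked by graph search. One can obtain $\epsilon^0$ from $l=(1,\tau,\dots,\tau^{d-1})$ for some positive integer $\tau\le dn^2$. So the test takes polynomial time.

\subsection*{D. Proof of Theorem \ref{und}}
Let $M$ be an $N\times N$ matrix, $b$ a column and $c$ a row. Put $g(t)=ce^{tM}b$ and $n=N+3$. On $\R^n=\R^3\oplus\R^N$, with standard basis $\mathbf e_1,\dots,\mathbf e_n$, consider the controls $E_{11},E_{22},E_{33}$ and the drift
\[
A=A_0+(0\oplus M),\qquad A_0=E_{21}+E_{32}+E_{13}+b\,\mathbf e_1^{\top}+\mathbf e_1c.
\]

\begin{lemma}\label{imp}
If $g\ge0$ on $[0,\infty)$, the system is not controllable on $\GL(n)$. If $(M,b,c)$ is a minimal realization and $g(t)<0$ for some $t>0$, it is controllable.
\end{lemma}
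\begin{proof}
If $g\ge0$, the closed convex cone generated by $\mathbf e_1,\mathbf e_2,\mathbf e_3$ and the vectors $e^{tM}b$, $t\ge0$, is invariant. It does not contain $-\mathbf e_1$.

For the second claim, consider the weights of the five summands of $A_0$ under the three controls. They are distinct and nonzero, and each is a vertex of the convex hull of these weights and $0$. As in Appendix A, each summand lies in the system Lie algebra and in $L$. The Lie algebra then contains $0\oplus M$, and hence all $M^jb\,\mathbf e_1^\top$ and $\mathbf e_1cM^j$. By minimality it is $\mathfrak{gl}(n)$.

Suppose the image of $\Gamma$ in ${\rm SL}(n,\R)=\GL(n)/\R_{>0}$ is not the whole group. By Lemma \ref{cone}, $\Gamma$ preserves a proper cone $K\subset\bigwedge^k\R^n$ with $1\le k<n$. Taking limits of rescaled control flows shows that $K$ is invariant under the projections onto the spaces $\mathbf e_J\wedge\bigwedge^{k-|J|}\R^N$, $J\subseteq\{1,2,3\}$. Each summand $x$ of $A_0$ acts on $\bigwedge^k\R^n$ with square zero. Therefore $x=\lim_{t\to\infty} t^{-1}\exp(tx)$ also maps $K$ into itself.

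If $k\ge2$, then $K$ contains a nonzero vector $\mathbf e_1\wedge\mathbf e_2\wedge w$ with $w\in\bigwedge^{k-2}\R^N$. Applying $E_{32},E_{21},E_{13}$ in turn gives its negative, a contradiction. If $k=1$, we may assume $\mathbf e_1\in K$, and so $b\in K$. Let $\pi$ be the projection onto $\R^N$. Then
\[
e^{tM}b=\lim_{j\to\infty}(\pi e^{tA/j})^jb\in K,
\]
so $g(t)\mathbf e_1\in K$. This is again a contradiction.

Thus $\Gamma$ maps onto ${\rm SL}(n,\R)$. It contains $\lambda p$ for some $\lambda>0$, where $p\in{\rm SL}(n,\R)$ is a signed permutation matrix of an $n$-cycle. Then $\overline\Gamma$ contains $(\exp(sE_{11})\lambda p)^{2n}=\lambda^{2n}e^{2s}I$ for every real $s$. Hence $\Gamma$ is dense, and (F1) applies.
\end{proof}

It is undecidable whether a given polynomial $p\in\Z[z_1,\dots,z_k]$ of degree $D\ge1$ has an integer zero \cite{Mat}. We reduce this problem to ours in three steps. The first follows an idea of Richardson \cite{Ric}.

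\medskip\noindent{\it Step 1.} For $x=(x_0,\dots,x_k)$ put
\[
R(x)=\big(x_0^Dp(x_1/x_0,\dots,x_k/x_0)\big)^2+(x_0-6)^2.
\]
By bounding the derivatives of $R$, compute an integer polynomial $T\ge0$ such that $|R(x)-R(x')|\le T(x)\|x-x'\|_\infty$ whenever $\|x-x'\|_\infty\le4$. Set
\[
F_0(x)=R(x)+5T(x)^2\sum_{i=0}^k(1-\cos x_i)-1.
\]
If $p$ has an integer zero $z$, then $F_0(2\pi(1,z))=(2\pi-6)^2-1<0$. If it has none, then $R\ge36$ on $(2\pi\Z)^{k+1}$. Let $\delta\le\pi$ be the sup-norm distance from $x$ to this lattice. Since $1-\cos\delta\ge\delta^2/5$, we get $F_0\ge35-T\delta+T^2\delta^2\ge34$.

\medskip\noindent{\it Step 2.} Write $F_0=\sum_{j=1}^Jp_j(x)\cos\lambda_j(x)$. Here each $p_j$ is a nonzero integer multiple of a monomial, and $\lambda_j\in\{0,x_0,\dots,x_k\}$. Introduce new variables $y_j,w_j$, put $l=(x,y,w)$, and define
\[
F(l)=\sum_{j=1}^J\Big[p_j(x)\cos\big(\lambda_j(x)+y_j\big)+Jp_j(x)^2y_j^2\cosh w_j\Big].
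\]
Then $F=F_0$ when $y=0$, and everywhere
\[
F\ge F_0+\sum_j\big(Jp_j^2y_j^2-|p_jy_j|\big)\ge F_0-\tfrac14.
\]
So $F$ takes a negative value if and only if $p$ has an integer zero.

\medskip\noindent{\it Step 3.} Each of the $2J$ terms of $F$ is an integer multiple of $l_{i_1}\cdots l_{i_q}\phi(\lambda(l))$, where $\phi$ is $\cos$ or $\cosh$ and $\lambda$ is linear. Let $Z(l)$ be the square matrix of size $q+1$ with subdiagonal $l_{i_1},\dots,l_{i_q}$ and all other entries zero. The exponential of
\[
Z(l)\otimes I_2+\lambda(l)\,I_{q+1}\otimes\begin{pmatrix}0&\mp1\\1&0\end{pmatrix}
\]
has an entry $l_{i_1}\cdots l_{i_q}\phi(\lambda(l))/q!$, with the upper sign for $\cos$. Taking a direct sum, we compute rational $M_s,b,c$ such that $M(l)=\sum_sl_sM_s$ satisfies $ce^{tM(l)}b=F(tl)$.

For $l$ outside finitely many hyperplanes, each block contributes two poles of order $q+1$ to the Laplace transform of $t\mapsto F(tl)$, and all these poles are distinct. The McMillan degree then equals the size of $M(l)$, so the realization is minimal.

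Let $\mathcal A$ consist of $A_0$ and the matrices $0\oplus M_s$. Multiplying the drift by a nonzero real number does not affect controllability. So it suffices to consider drifts $A_0+(0\oplus M(l))$. If $F\ge0$, none of them is controllable, by Lemma \ref{imp}. Otherwise $F<0$ on an open set. That set contains a point with nonzero coordinates at which the realization is minimal, and Lemma \ref{imp} gives controllability there. Hence $(\mathcal A,\mathcal B)$ is structurally controllable if and only if $p$ has an integer zero.

\end{document}
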